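# Conjugate Gradient Type Methods of Optimal Order for Matrices with Given Bounds on the Field of Values and on the Inverse

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider linear systems $Ax=b$ for which the field of values of $A$ lies in a compact convex set $\Omega$ and $\|A^{-1}\|\le 1/\delta$. The matrix need not be normal, and $\Omega$ may contain the origin. We define a geometric quantity $\chi(\Omega,\delta)$ and show that $A$ is a Schur complement of a matrix of three times its order with condition number at most $24\chi$. In exact arithmetic, this yields a conjugate gradient type method with short recurrences which reduces the residual by a factor $\varepsilon\le 1/2$ using $O(\chi\log(1/\varepsilon))$ products with $A$ and $A^H$. If $\operatorname{dist}(0,\Omega)\le\delta$ and $\chi$ exceeds an absolute constant, then no adaptive randomized algorithm improves on this by more than an absolute factor, in the worst case over all dimensions. A randomized variant needs no information on $A$, at an additional cost which is independent of $\varepsilon$. The results apply to matrices $T+iD$ with $T$ indefinite and $D$ semidefinite, as they arise from the complex Helmholtz equation.

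*Subject Classification:* AMS(MOS): 65F10, 65Y20, 15A60, 41A17.

## 1. Introduction

For Hermitian positive definite $A$ with condition number $\kappa$, the conjugate gradient method (CG) [12] solves

$$Ax=b \tag{1}$$

with a bounded number of stored vectors, and it gains a digit every $O(\sqrt\kappa)$ steps. By the theorem of Faber and Manteuffel [9], short recurrences which minimize over the Krylov subspaces of $A$ are essentially confined to the matrices

$$A=e^{i\theta}(T+i\sigma I),\qquad T=T^H,\quad \sigma,\theta\in\mathbb R. \tag{2}$$

Freund [10] developed implementations and error bounds for this class, and he pointed out two of its limitations. First, wave problems lead to matrices $T+iD$ with $T$ indefinite and $D$ a semidefinite diagonal matrix, whereas the reduction to (2) requires $D$ to be definite. Second, most preconditioners destroy the form (2). One can always apply CG to the normal equations, but then the bound $O(\sqrt\kappa)$ becomes $O(\kappa)$. The question behind both difficulties is how much of the speed of CG is available outside the class (2), and whether short recurrences can deliver it.

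Several cases are understood. Dereziński, Epperly, and Meyer [8] proved that the order $\kappa\log(1/\varepsilon)$ is optimal if nothing but $\kappa$ is known, and that $\sqrt\kappa\log(1/\varepsilon)$ is optimal for positive definite matrices. Chen, Epperly, Mahoney, Meyer, and Urschel [5] determined the complexity for normal matrices with spectrum in a sector, for algorithms which do not use $A^H$. If the Hermitian part of $A$ is definite, the method of Concus, Golub [7], and Widlund [21] has a three-term recurrence, but each step solves a system with that Hermitian part (see [13] for recent results). For strongly convex-concave saddle point problems with bilinear coupling, methods of optimal order were found in [14,15,20].

In this paper, we treat arbitrary nonsingular matrices. Let $W(A)=\{x^HAx:\|x\|=1\}$ be the field of values. For a nonempty compact convex set $\Omega\subset\mathbb C$ and $\delta>0$, let $\mathcal A(\Omega,\delta)$ be the class of all square matrices, of any order, with

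$$W(A)\subset\Omega\qquad\text{and}\qquad \|A^{-1}\|\le 1/\delta. \tag{3}$$

Since $\|Ax\|\ge\operatorname{dist}(0,\Omega)\|x\|$, the normalization $\operatorname{dist}(0,\Omega)\le\delta$ can always be achieved without changing the class. We show that a single number $\chi=\chi(\Omega,\delta)$, defined in Section 2, governs the number $N$ of products with $A$ and $A^H$ needed to reduce the residual by a factor $\varepsilon$:

$$\frac{\chi}{2700}\log\frac1\varepsilon-1\ \le\ N\ \le\ \chi\Big(96\log\frac1\varepsilon+1216\Big). \tag{4}$$

The upper bound always holds, and a CG-type method attains it. The lower bound holds for all adaptive randomized algorithms, provided that $\operatorname{dist}(0,\Omega)\le\delta$ and $\chi\ge410$. The constants have not been optimized. Both bounds concern the worst case over the class, so other methods may be faster on an individual matrix.

Two consequences concern the cases mentioned above. A semidefinite damping term $iD$, with $\|D\|$ at most the given upper bound for $T$, does not raise the order of the complexity above that of the Hermitian indefinite problem. Moreover, if $W(A)$ lies in a fixed sector with vertex $0$ and opening less than $\pi$, then $O(\sqrt\kappa\log(1/\varepsilon))$ products suffice. For a quadrant, the normal equations give the exponent $1$ in place of $1/2$, and by [5] no method without $A^H$ can beat the exponent $2/3$.

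Our construction uses several known ideas. The auxiliary unknowns are an algebraic counterpart of first-order system least squares [4], and a related lifting appears in [20]. Matrix square roots are avoided by a nonstandard inner product, as in Bramble and Pasciak [3]. The estimate of the inverse combines a Gårding inequality with duality in the manner of Schatz [19]. The final smoothing resembles recursive regularization [1]. The lower bound combines inscribed ellipses, as used by Sarantopoulos [18] for Bernstein inequalities, with the rotation argument of [6,8,5].

In Section 2, we define $\chi$ and construct the embedding. Section 3 contains the algorithms, and Section 4 their error bounds. The lower bound is proved in Section 5. In Section 6, we show how the parameters can be computed. Section 7 treats special classes, including one which embeds directly into (2).

All vectors and matrices are complex, $n$ is the order of $A$, and $x_\star=A^{-1}b$. Norms are Euclidean, $\kappa(A)=\|A\|\,\|A^{-1}\|$, and logarithms are natural. Inequalities between Hermitian matrices refer to their quadratic forms. Exact arithmetic is assumed throughout. For $\omega\in\mathbb C$, we set

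$$\ell_\omega(z)=\operatorname{Re}(\bar\omega z),\qquad H_\omega=\tfrac12(\bar\omega A+\omega A^H),$$

so that $x^HH_\omega x=\ell_\omega(x^HAx)$.

## 2. A well-conditioned embedding

Let

$$h(\omega)=\max\Big\{\delta|\omega|,\ \max_{z\in\Omega}\ell_\omega(z)\Big\}$$

be the support function of the convex hull of $\Omega$ and the disk $|z|\le\delta$. We call $v\in\mathbb C$ *admissible* if

$$\ell_\omega(v)^2\le h(\omega)\,h(-\omega)\qquad\text{for all }\omega\in\mathbb C, \tag{5}$$

and we define

$$\nu=\max\{|v| : v\text{ admissible}\},\qquad \chi=\chi(\Omega,\delta)=\nu/\delta .$$

With $\rho=\max\{\delta,\max_{z\in\Omega}|z|\}$, one has

$$\sqrt{\rho/\delta}\ \le\ \chi\ \le\ \rho/\delta. \tag{6}$$

The upper bound is (5) with $\omega=v/|v|$. For the lower bound, take a point $p$ of modulus $\rho$ in $\Omega$ or in the disk. Then $v=\sqrt{\delta/\rho}\,p$ is admissible, because $\ell_\omega(v)^2\le\delta|\ell_\omega(p)|\le h(\omega)h(-\omega)$ for $|\omega|=1$.

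For a single nonsingular matrix, we write $\chi(A)=\chi(W(A),1/\|A^{-1}\|)$. The numerical radius lies between $\|A\|/2$ and $\|A\|$, and so (6) gives

$$\sqrt{\kappa(A)/2}\ \le\ \chi(A)\ \le\ \kappa(A). \tag{7}$$

Only two of the directions in (5) will be used. They are selected as in Auerbach's lemma.

**Proposition 1.** *There are $\omega_1,\omega_2$ of modulus $1$ and $\xi_1,\xi_2\in\mathbb C$ of equal modulus $\xi\ge1$ such that*

$$z=\xi_1\ell_{\omega_1}(z)+\xi_2\ell_{\omega_2}(z)\qquad\text{for all } z\in\mathbb C, \tag{8}$$

*and such that $\alpha_j=h(-\omega_j)$ and $\beta_j=h(\omega_j)$ satisfy*

$$\delta\le\alpha_1\le\alpha_2,\qquad \alpha_j\le\beta_j,\qquad \xi\sqrt{\alpha_j\beta_j}\le\nu,\qquad j=1,2. \tag{9}$$

*Proof.* The function $\varphi(\omega)=\sqrt{h(\omega)h(-\omega)}$ is continuous, positive, and even on the unit circle. Choose $\omega_1,\omega_2$ so that the parallelogram spanned by $\omega_1/\varphi(\omega_1)$ and $\omega_2/\varphi(\omega_2)$ has maximal area. After changing signs and order, we have $\alpha_j\le\beta_j$ and $\alpha_1\le\alpha_2$.

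Let $\xi_1,\xi_2$ be the basis of $\mathbb C$ over $\mathbb R$ which is dual to $\ell_{\omega_1},\ell_{\omega_2}$. Then (8) holds, and $|\xi_1|=|\xi_2|=1/|\operatorname{Im}(\bar\omega_1\omega_2)|\ge1$. By Cramer's rule and maximality, every $\omega$ of modulus $1$ satisfies

$$\frac{\omega}{\varphi(\omega)}=s_1\frac{\omega_1}{\varphi(\omega_1)}+s_2\frac{\omega_2}{\varphi(\omega_2)}\qquad\text{with } s_1,s_2\in[-1,1].$$

Hence $\ell_\omega(\varphi(\omega_j)\xi_j)=s_j\varphi(\omega)$. Thus $\varphi(\omega_j)\xi_j$ is admissible, which gives the last inequality in (9). ∎

Now let $A\in\mathcal A(\Omega,\delta)$. Set $P_j=H_{\omega_j}+\alpha_jI$ and $\beta=\max\{\beta_1,\beta_2\}$. Then

$$0\le P_j\le(\alpha_j+\beta_j)I. \tag{10}$$

Besides $A=A_0$, we will need the shifted matrices $A_\tau=A+2\tau\omega_1I$, $\tau\ge0$. We put

$$B_j=\frac{P_j}{\alpha_j+2\tau},\qquad G_j=B_j^{1/2},\qquad \mu_j=(\alpha_j+2\tau)\xi_j\quad(j=1,2),\qquad \mu_0=2\tau\omega_1-\alpha_1\xi_1-\alpha_2\xi_2 .$$

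Applying (8) to $z=x^HAx$ gives $A=\xi_1H_{\omega_1}+\xi_2H_{\omega_2}$, and therefore

$$A_\tau=\mu_0I+\mu_1B_1+\mu_2B_2.$$

The embedding is the matrix $L_\tau$ in

$$L_\tau=\begin{pmatrix}\mu_0I&\mu_1G_1&\mu_2G_2\\ \mu_1G_1&-\mu_1I&0\\ \mu_2G_2&0&-\mu_2I\end{pmatrix},\qquad J_\tau=\begin{pmatrix}I\\G_1\\G_2\end{pmatrix}.$$

Elimination of the last two block unknowns leaves the Schur complement $A_\tau$. Indeed,

$$J_\tau^HL_\tau=(A_\tau\ \ 0\ \ 0). \tag{11}$$

**Theorem 1.** *Let $A\in\mathcal A(\Omega,\delta)$, let $\tau=0$ or $\alpha_1\le\tau\le\beta$, and set $\delta_\tau=\max\{\delta,\tau\}$. Then $A_\tau$ and $L_\tau$ are nonsingular, and*

$$\|A_\tau^{-1}J_\tau^H\|\le\sqrt5/\delta_\tau,\qquad \|L_\tau^{-1}\|\le6/\delta_\tau. \tag{12}$$

*Moreover, $\kappa(L_0)\le24\chi$. For $\tau>0$, we have $\kappa(L_\tau)\le K_\tau:=48\chi\sqrt{\delta/\tau}$, and $K_\tau\ge48$.*

*Proof.* We write $J=J_\tau$. For $\tau\ge\alpha_1$, we have $\ell_{\omega_1}(x^HA_\tau x)\ge(2\tau-\alpha_1)\|x\|^2\ge\tau\|x\|^2$. Together with (3), this shows that $\|A_\tau^{-1}\|\le1/\delta_\tau$ in both cases. Next,

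$$x^HP_jx\le\alpha_j\|x\|^2+|x^HAx|\le(\alpha_j+2\tau)\|x\|^2+|x^HA_\tau x|.$$

Since $\alpha_j+2\tau\ge\delta_\tau$, it follows that

$$\|Jx\|^2\le3\|x\|^2+\frac2{\delta_\tau}\,|x^HA_\tau x|\qquad\text{for all }x. \tag{13}$$

We use (13) twice, each time with a unit vector $y$. For $x=A_\tau^{-H}y$, both $\|x\|$ and $|x^HA_\tau x|=|y^Hx|$ are at most $1/\delta_\tau$. Hence $\|JA_\tau^{-H}\|\le\sqrt5/\delta_\tau$, which is the first part of (12).

For $x=A_\tau^{-1}J^Hy$, we now know that $\|x\|\le\sqrt5/\delta_\tau$, and $|x^HA_\tau x|=|(Jx)^Hy|\le\|Jx\|$. Thus $s=\delta_\tau\|Jx\|$ satisfies $s^2\le15+2s$, so that $s\le5$. This proves $\|JA_\tau^{-1}J^H\|\le5/\delta_\tau$. Multiplication by $L_\tau$ from the right, using (11), verifies that

$$L_\tau^{-1}=JA_\tau^{-1}J^H-\operatorname{diag}(0,\mu_1^{-1}I,\mu_2^{-1}I).$$

Since $|\mu_1|,|\mu_2|\ge\delta_\tau$, the second part of (12) follows.

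It remains to bound $\|L_\tau\|$. Splitting off the block diagonal and using (10), we obtain

$$\|L_\tau\|\le\max_{0\le j\le2}|\mu_j|+\Big(\sum_{j=1}^2 2\xi^2(\alpha_j+2\tau)\beta_j\Big)^{1/2}.$$

By (9), $\xi\alpha_j\le\nu$. So for $\tau=0$ both terms are at most $2\nu$, and $\kappa(L_0)\le24\chi$.

For $\tau>0$, put $\nu'=\nu\sqrt{\tau/\delta}\ge\nu$. Then (9) gives $\xi^2\tau\beta_j\le\nu'^2$, and $\tau\le\beta$ implies $\tau\le\xi\tau\le\nu'$. The two terms are therefore at most $4\nu'$ and $\sqrt{12}\,\nu'$. Hence $\kappa(L_\tau)\le48\nu'/\tau=K_\tau$, and $K_\tau\ge48$. ∎

*Remark 1.* The matrix $L_0$ depends only on a wedge which contains $W(A)$ and the disk $|z|\le\delta$. The bounds $\beta_j$ do not enter it. The gain comes from the square roots, which reduce the norm, while (13) keeps the inverse bounded.

## 3. Practical implementation

We apply CG to the normal equations of $L_\tau$, in the version which minimizes the residual. The matrices $G_j$ are never formed. Let $\Gamma=\operatorname{diag}(I,G_1,G_2)$. For a triple $u=(u^0,u^1,u^2)$ of $n$-vectors, set

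$$\mathcal Lu=\big(\mu_0u^0+\mu_1B_1u^1+\mu_2B_2u^2,\ \ \mu_1(u^0-u^1),\ \ \mu_2(u^0-u^2)\big),$$

$$[u]=\|u^0\|^2+(u^1)^HB_1u^1+(u^2)^HB_2u^2 .$$

Let $\mathcal L^*$ be defined like $\mathcal L$, with each $\mu_j$ replaced by $\bar\mu_j$. Then

$$L_\tau\Gamma=\Gamma\mathcal L,\qquad L_\tau^H\Gamma=\Gamma\mathcal L^*,\qquad \|\Gamma u\|^2=[u]. \tag{14}$$

**Algorithm 1** (minimal residual iteration; input $\tau$, a triple $f$, and a tolerance $\vartheta$).

0) Set $u=p=0$, $r=f$, $\gamma_0=1$.

For $k=1,2,\dots$

1) If $[r]\le\vartheta^2[f]$, stop and return $u^0$ and $r$.

2) Compute $s=\mathcal L^*r$, $\ \gamma_k=[s]$, $\ p\leftarrow s+(\gamma_k/\gamma_{k-1})p$.

3) Compute $q=\mathcal Lp$, $\ a=\gamma_k/[q]$, $\ u\leftarrow u+ap$, $\ r\leftarrow r-aq$.

By (14), the vectors $\Gamma u$ are the CG iterates for $L_\tau^HL_\tau\hat u=L_\tau^H\Gamma f$, and $\Gamma r=\Gamma f-L_\tau\Gamma u$. The standard theory (see [11]) therefore applies. The iteration cannot break down, and $\Gamma r$ is orthogonal to $\Gamma f-\Gamma r$. After $k$ steps,

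$$\|\Gamma r\|\le2\Big(\frac{K-1}{K+1}\Big)^k\|\Gamma f\|\le2e^{-2k/K}\|\Gamma f\|\qquad\text{for any }K\ge\kappa(L_\tau). \tag{15}$$

There is no conflict with [9], since the iterates do not lie in the Krylov subspaces of $A$.

A single run with $\tau=0$ and $f=(b,0,0)$ already converges to $x_\star$ at a rate of the desired order. For the residual of (1), however, the resulting estimate loses a power of $\chi$. A geometric sequence of shorter runs removes this loss.

**Algorithm 2** (input $b$ and $\varepsilon$).

0) Set $\tau_0=0$ and $\tau_i=4^{i-1}\alpha_1$ for $i=1,\dots,m$, where $m\ge1$ is the largest index with $\tau_m\le\beta$. Set $f_0=(b,0,0)$, $\vartheta_0=\varepsilon/20$, and $\vartheta_i=1/4$ for $i\ge1$.

For $i=0,\dots,m$

1) Run Algorithm 1 with input $\tau_i,f_i,\vartheta_i$, and call its output $y_i,r_i$.

2) If $i<m$, set $f_{i+1}^0=r_i^0$ and $f_{i+1}^j=\dfrac{\alpha_j+2\tau_{i+1}}{\alpha_j+2\tau_i}\,r_i^j$ for $j=1,2$.

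Finally, return $x=y_0+\dots+y_m$.

To count operations, we store $B_1w^1$ and $B_2w^2$ along with each of the triples $w=r,s,p,q$. For $r$ and $p$, these images are updated by the same recurrences as the triples. They vanish at the start, and step 2) of Algorithm 2 leaves them unchanged. Thus a step of Algorithm 1 costs two products with each of $H_{\omega_1}$ and $H_{\omega_2}$, hence at most eight products with $A$ or $A^H$, and $O(n)$ further operations. The number of stored vectors is bounded by an absolute constant.

## 4. Error bounds

**Theorem 2.** *Let $A\in\mathcal A(\Omega,\delta)$ and $\chi=\chi(\Omega,\delta)$.*

*a) Let $x_k$ be the vector $u^0$ after $k$ steps of Algorithm 1 with $\tau=0$ and $f=(b,0,0)$. Then*

$$\|x_\star-x_k\|\le2\sqrt5\,e^{-k/(12\chi)}\,\|b\|/\delta .$$

*b) For $0<\varepsilon<1$, Algorithm 2 returns $x$ with $\|b-Ax\|\le\varepsilon\|b\|$. It performs at most $\chi\,(12\log(1/\varepsilon)+152)$ steps of Algorithm 1 in total.*

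*Proof.* a) By (11), $b-Ax_k=J_0^H\Gamma r$. Now use (12) and (15) with $K=24\chi$.

b) Let $J_i$ and $\Gamma_i$ belong to $\tau_i$, and write $\hat f_i=\Gamma_if_i$ and $\hat r_i=\Gamma_ir_i$. By (11),

$$A_{\tau_i}y_i=J_i^H(\hat f_i-\hat r_i). \tag{16}$$

The factors in step 2) are at most $4$; for $i=0$ this uses $\alpha_1\le\alpha_2$. Consequently,

$$J_{i+1}^H\hat f_{i+1}=J_i^H\hat r_i,\qquad \|\hat f_{i+1}\|\le2\|\hat r_i\|.$$

With the stopping rule, this gives $\|\hat f_i\|\le2^{2-i}\vartheta_0\|b\|$ for $i\ge1$, and $\|\hat r_m\|\le\vartheta_0\|b\|/2$. Since $J_0^H\hat f_0=b$, summation of (16) yields

$$b-Ax=J_m^H\hat r_m+2\omega_1\sum_{i=1}^m\tau_iy_i .$$

By (12), (16), and orthogonality,

$$\tau_i\|y_i\|\le\sqrt5\,\|\hat f_i-\hat r_i\|\le\sqrt5\,\|\hat f_i\|.$$

Moreover, $\tau_m>\beta/4$. By (10), the matrices $B_j$ of the last run then have norm at most $2$, so that $\|J_m\|\le\sqrt5$. Altogether,

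$$\|b-Ax\|\le\Big(\frac{\sqrt5}2+8\sqrt5\Big)\vartheta_0\|b\|\le\varepsilon\|b\|.$$

We count the steps by means of (15) and Theorem 1. The first run takes at most

$$\lceil12\chi\log(40/\varepsilon)\rceil\le12\chi\log(1/\varepsilon)+46\chi$$

steps. For $i\ge1$, we have $48\le K_{\tau_i}\le48\chi\,2^{1-i}$, and run $i$ takes at most $\lceil\frac12K_{\tau_i}\log8\rceil\le1.1K_{\tau_i}$ steps. These runs contribute at most $106\chi$ steps. ∎

## 5. Lower bounds

An *algorithm with $k$ products* receives $b$, chooses $k$ vectors one after the other, obtains for each of them the product with $A$ or with $A^H$, and returns a vector $x$. Its choices may be arbitrary measurable functions of the data seen so far and of a random seed.

Let $N(\Omega,\delta,\varepsilon)$ be the least $k$ with the following property. For every $n$, some algorithm with $k$ products achieves $\|b-Ax\|\le\varepsilon\|b\|$ with probability at least $1/2$, for each $b$ and each $A\in\mathcal A(\Omega,\delta)$ of order $n$.

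We first show that $\Omega$ contains an ellipse, possibly degenerate, which passes near the origin with speed at least $\nu/10$.

**Proposition 2.** *Let $\operatorname{dist}(0,\Omega)\le\delta$ and $\chi\ge4$. Then there is a curve $z(t)=c_{-1}e^{-it}+c_0+c_1e^{it}$, $t\in\mathbb R$, in $\Omega$ with*

$$|z(0)|\le3\delta,\qquad |z'(0)|\ge\nu/10 .$$

*Proof.* We scale so that $\delta=1$. Choose $z_0\in\Omega$ with $|z_0|\le1$. It suffices to find such a curve in $\Omega'=\Omega-z_0$ with $|z(0)|\le2$.

Let $g\ge0$ be the support function of $\Omega'$, and let $v$ be admissible with $|v|=\chi$. Since $h\le g+1$ on the unit circle,

$$\ell_\omega(v)^2\le(g(\omega)+1)(g(-\omega)+1),\qquad|\omega|=1. \tag{17}$$

After a rotation, the number $d=\max_{z\in\Omega'}|z|$ belongs to $\Omega'$. By (17), $\chi\le d+1$, and so $d\ge3$. We consider the interval $Y=\{y\in\mathbb R:1+iy\in\Omega'\}$, which contains $0$.

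*Case 1: $Y\not\subset[-1,1]$.* Then $\Omega'$ contains one of the triangles with vertices $0,2,1\pm i$. Hence it contains a disk of radius $0.4$ whose center $c$ satisfies $|c|\le1.1$. On the unit circle, the support function $g_C$ of $C=\Omega'-c$ satisfies $g+1\le g_C+2.1\le7g_C$. With $u=v/10$, we deduce from (17) that

$$\ell(u)^2\le\tfrac12\,\max_C\ell\cdot\max_C(-\ell)\qquad\text{for every real linear form }\ell. \tag{18}$$

Let $C^\circ$ be the set of forms with $\ell\le1$ on $C$. We claim that some $w\in\mathbb C$ satisfies

$$2\ell(w)+\ell(u)^2\le1\qquad\text{for all }\ell\in C^\circ. \tag{19}$$

Since $C^\circ$ contains a neighborhood of $0$, finitely many of these inequalities already confine $w$ to a bounded set. By Helly's theorem, it is enough to solve any three of them.

If three had no solution, Farkas' lemma would give $t_1,t_2,t_3\ge0$ with

$$\sum t_j=1,\qquad \sum t_j\ell_j=0,\qquad \sum t_j\ell_j(u)^2>1.$$

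But then $-t_j\ell_j\le1-t_j$ on $C$, and (18) implies $t_j\ell_j(u)^2\le(1-t_j)/2$. The sum of these three bounds is $1$, a contradiction. This proves (19).

For $\ell\in C^\circ$, (19) gives

$$\ell\big(w(1-\cos t)+u\sin t\big)\le\ell(w)+\sqrt{\ell(w)^2+\ell(u)^2}\le\ell(w)+(1-\ell(w))=1 .$$

Thus $z(t)=c+w(1-\cos t)+u\sin t$ lies in $\Omega'$, and it has the required properties.

*Case 2: $Y\subset[-1,1]$.* Put $a=g(-1)$. By (17),

$$|\operatorname{Re}v|\le\sqrt{(d+1)(a+1)}.$$

The upper boundary of $\Omega'$ is the graph of a concave function which is nonnegative at $0$ and $2$ and at most $1$ at $1$. Hence it has a supporting line at $1$ with slope $s\in[-1,1]$, and $\operatorname{Im}z-s\operatorname{Re}z\le2$ on $\Omega'$. For $\omega=(i-s)/\sqrt{1+s^2}$, we therefore have $g(\omega)\le2$ and $g(-\omega)\le d$. Now (17) gives

$$|\operatorname{Im}v|\le|\operatorname{Re}v|+\sqrt{6(d+1)},\qquad\text{and so}\qquad \chi\le4\sqrt{(d+1)(a+1)}.$$

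Choose $p\in\Omega'$ with $\operatorname{Re}p=-a$, and set

$$z(t)=\tfrac12(d+p)+\tfrac12(d-p)\cos(t+t_0),$$

where $t_0$ is such that $\operatorname{Re}z(0)=1$. This curve lies in $\Omega'$, and $|z(0)|\le\sqrt2$. Since $d\ge3$,

$$|z'(0)|\ge\sqrt{(d-1)(a+1)}\ge\chi/(4\sqrt2)\ge\chi/10.\qquad∎$$

Next, we turn to an approximation problem on the set $\Lambda=\{z\in\Omega:|z|\ge\delta\}$. Let

$$E_k=\min_q\ \max_{z\in\Lambda}|1-z\,q(z,\bar z)|,$$

where $q$ ranges over the complex polynomials in two variables of total degree at most $k$.

We use the Remez inequality [2, Theorem 5.1.2]. It states that a real trigonometric polynomial of degree at most $k$, which is bounded in modulus by $1$ outside a subset of $[-\pi,\pi)$ of measure at most $\eta\le\pi/2$, is bounded by $e^{4k\eta}$ everywhere. Applied to the polynomials $\operatorname{Re}(e^{i\theta}p)$, it extends to complex $p$.

**Proposition 3.** *If $\operatorname{dist}(0,\Omega)\le\delta$ and $\chi\ge410$, then $E_k\ge\exp(-2700(k+1)/\chi)$.*

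*Proof.* Let $\delta=1$, let $z(t)$ be the curve of Proposition 2, and put $s=|z'(0)|\ge\chi/10\ge41$. The polynomial $Q(\zeta)=c_1\zeta^2+c_0\zeta+c_{-1}$ satisfies $Q(e^{it})=e^{it}z(t)$. Hence

$$|Q(1)|\le3,\qquad |Q'(1)|\ge s-3\ge s/2 .$$

By the partial fraction expansion of $Q'/Q$, there is a zero of $Q$ within $2|Q(\zeta)/Q'(\zeta)|$ of any point $\zeta$. In particular, there is a zero $\zeta_1$ with $|\zeta_1-1|\le12/s$.

We claim that every $\zeta$ with $|Q(\zeta)|<1$ lies within $10/s$ of a zero of $Q$. If $|c_1|>s^2/100$, this follows by factoring $Q$. Otherwise, we use that $Q'^2-4c_1Q$ is constant. This gives

$$|Q'(\zeta)|^2\ge s^2/4-16|c_1|\ge0.09\,s^2,$$

and the claim follows again. Consequently, $|z(t)|<1$ holds only on a subset of two arcs, each of length at most $10\pi/s$. So $z(t)\in\Lambda$ outside a set of measure at most $63/s\le\pi/2$.

Let $q$ be optimal. Then $1-z(t)\,q(z(t),\overline{z(t)})=p(e^{it})$, where $p$ is a Laurent polynomial of degree at most $k+1$. Since $1-p$ is divisible by $Q$, we have $p(\zeta_1)=1$. Moreover, $\max\{|\zeta_1|,1/|\zeta_1|\}\le e^{17/s}$. The maximum principle and the Remez inequality give

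$$1=|p(\zeta_1)|\le e^{17(k+1)/s}\max_{|\zeta|=1}|p(\zeta)|\le e^{269(k+1)/s}E_k .$$

Since $s\ge\chi/10$, the assertion follows. ∎

Finally, we show that adaptivity and randomization cannot beat $E_k$. The proof is a version of the argument in [6,8,5].

**Proposition 4.** *Let $\Lambda\ne\emptyset$ and $0<\varepsilon<E_k$. Then $N(\Omega,\delta,\varepsilon)>k$.*

*Proof.* By the characterization of best uniform approximations [17], there are distinct points $\lambda_1,\dots,\lambda_M\in\Lambda$ and weights $\pi_i>0$ with sum $1$ such that

$$\sum_{i=1}^M\pi_i\,|1-\lambda_iq(\lambda_i,\bar\lambda_i)|^2\ge E_k^2\qquad\text{for all $q$ of degree at most }k. \tag{20}$$

Let $n=Md$, let $U$ be a Haar distributed unitary matrix, and set

$$A=U\operatorname{diag}(\lambda_1I_d,\dots,\lambda_MI_d)\,U^H,\qquad b=Ub_0 .$$

Here $b_0$ is fixed so that $\|\Pi_ib\|^2=\pi_i$, where $\Pi_i$ are the spectral projections of $A$. Then $\|b\|=1$, and $A\in\mathcal A(\Omega,\delta)$ because $A$ is normal.

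We show that the success probability of deterministic algorithms with $k$ products tends to $0$ as $d\to\infty$, uniformly in the algorithm. Averaging over the seed then proves the assertion.

We reveal more than the algorithm asks for. Put $S_0=\operatorname{span}\{b\}$. The $t$th query lies in $S_{t-1}+\mathbb Cv_t$ for a unit vector $v_t\perp S_{t-1}$ which is determined by the earlier data. We reveal the action of $A$ and $A^H$ on this whole space, and we let $S_t$ be the sum of the space and its two images. In the same way, the output $x$ lies in $S_k+\mathbb Cv_{k+1}$. By induction, $\dim S_t\le M(t+1)$, and

$$x\in q(A,A^H)\,b+\operatorname{span}\{\Pi_iv_t : i\le M,\ t\le k+1\} \tag{21}$$

for some $q$ of degree at most $k$.

We claim that, given the data up to step $t$, the law of $U$ is invariant under $U\mapsto VU$ for all unitary $V$ which fix $S_t$ pointwise. We use the following fact. If the law of $U$ is invariant under a compact group $\mathcal G$ of unitary matrices, and if $Y(VU)=VY(U)$ for $V\in\mathcal G$, then the law of $U$ given $Y$ is invariant under the stabilizer of $Y$. To see this, write $U=VU'$ with $V$ Haar distributed on $\mathcal G$ and independent of $U'$. Given $U'$ and $Y$, the matrix $V$ is uniform on a coset of that stabilizer.

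For $t=0$, we apply the fact to the full unitary group and $Y=b$. In step $t$, we condition on the earlier data, take for $\mathcal G$ the group which fixes $S_{t-1}+\mathbb Cv_t$ pointwise, and take for $Y$ the newly revealed vectors. This proves the claim by induction.

Now consider the numbers $v_t^H\Pi_iv_t$ and $y^H\Pi_iv_t$ with $y\in\{b,v_1,\dots,v_{t-1}\}$. By the claim, their conditional law is unchanged if $v_t$ is replaced by an independent, uniformly distributed unit vector in $S_{t-1}^\perp$. Their mean square deviations from $1/M$ and $0$, respectively, are therefore $O(1/d)$, with a constant depending only on $M$ and $k$.

Hence the Gram matrix of the vectors $\Pi_ib$ and $\Pi_iv_t$ converges in probability to the positive diagonal matrix with entries $\pi_i$ and $1/M$. Fix $\eta>0$ with $(1-\eta)E_k^2>\varepsilon^2$. With probability tending to $1$, the Gram matrix is at least $1-\eta$ times its limit. In that event, (21) and (20) give

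$$\|b-Ax\|^2\ge(1-\eta)\sum_{i=1}^M\pi_i\,|1-\lambda_iq(\lambda_i,\bar\lambda_i)|^2\ge(1-\eta)E_k^2>\varepsilon^2 .\qquad∎$$

We can now state the main result.

**Theorem 3.** *Let $\Omega\subset\mathbb C$ be nonempty, compact, and convex, let $\delta>0$ and $0<\varepsilon<1$, and put $\chi=\chi(\Omega,\delta)$. Then*

$$N(\Omega,\delta,\varepsilon)\le\chi\Big(96\log\frac1\varepsilon+1216\Big),$$

*and the deterministic Algorithm 2 achieves this bound. If $\operatorname{dist}(0,\Omega)\le\delta$ and $\chi\ge410$, then*

$$N(\Omega,\delta,\varepsilon)\ge\frac{\chi}{2700}\log\frac1\varepsilon-1 .$$

*The lower bound holds already for the normal matrices in $\mathcal A(\Omega,\delta)$.*

*Proof.* The upper bound is Theorem 2b) with eight products per step. For $k=N(\Omega,\delta,\varepsilon)$, Proposition 4 gives $\varepsilon\ge E_k$, and Proposition 3 gives the lower bound. The matrices used in Proposition 4 are normal. ∎

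## 6. Computation of the parameters

So far, $\Omega$ and $\delta$ were given. We now show that the order $\chi(A)\log(1/\varepsilon)$ can be reached without them, after a setup whose cost does not depend on $\varepsilon$.

We use a result of Kuczyński and Woźniakowski [16]. For a positive definite matrix of order $n$, the Lanczos algorithm with a random starting vector approximates the largest eigenvalue from below, with relative error at most $\zeta$ and failure probability at most $\eta$, in $O(\zeta^{-1/2}\log(n/\eta))$ steps. Complex Hermitian matrices are covered by passing to their real form. Only a bounded number of vectors is stored.

**Theorem 4.** *There is a randomized algorithm which receives only $b$ and $\varepsilon,\eta\in(0,1/2]$, stores a bounded number of $n$-vectors, and has the following property. For every nonsingular $A$ of order $n$ and condition number $\kappa$, with probability at least $1-\eta$, it returns $x$ with $\|b-Ax\|\le\varepsilon\|b\|$ after*

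$$O\Big(\chi(A)\log\frac1\varepsilon+\sqrt\kappa\,\log^2(2\kappa)\,\log\frac{n\kappa}{\eta}\Big)$$

*products with $A$ and $A^H$. The implied constant is absolute.*

*Proof.* We allow the $i$th Lanczos run the failure probability $\eta/(2i^2)$, and we assume from now on that no run fails. A first run, on $A^HA$, lets us scale so that $1/2\le\|A\|\le1$. Put $\delta_\star=1/\|A^{-1}\|$.

*Construction of a polygon.* Fix $\delta\le1$, and let $h$ belong to $(W(A),\delta)$. Then

$$h(\omega)=\max\{\delta|\omega|,\lambda_{\max}(H_\omega)\}$$

is convex and has Lipschitz constant at most $1$. On the boundary of the square with corners $\pm1\pm i$, we have $\delta\le h\le\sqrt2$. At any point of this boundary, a Lanczos run on $2I+H_\omega$ with $\zeta=\delta/40$ yields a value $\tilde h$ with $h\le\tilde h\le1.1h$.

We bisect the four sides recursively. A piece is accepted if the values of $\tilde h$ at its endpoints and its midpoint differ by a factor of at most $1.25$. Every piece of length at most $\delta/10$ is accepted, so there are $O(\log(2/\delta))$ levels. On a rejected piece, $\log h$ varies by at least $\log(1.25/1.1)$. By convexity of $h$, the total variation of $\log h$ on a side is at most $2\log(\sqrt2/\delta)$. Hence each level contains $O(\log(2/\delta))$ rejected pieces, and $O(\log^2(2/\delta))$ runs suffice.

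Let $\Omega_\delta$ be the polygon defined by $\ell_\omega(z)\le\tilde h(\omega)$ for all sampled $\omega$. It contains $W(A)$. Consider an accepted piece, and let $\bar h$ be the largest of its three values. By convexity, both $h$ and the support function of $\Omega_\delta$ are at most $\bar h$ on the piece. At the midpoint, $h\ge\bar h/1.375$. Reflection in the midpoint and convexity then give $h\ge(2/1.375-1)\bar h\ge\bar h/3$ on the whole piece. So the support function of $\Omega_\delta$ is at most $3h$, and

$$\chi(\Omega_\delta,\delta)\le3\,\chi(W(A),\delta). \tag{22}$$

*The algorithm.* For $\delta=1,\frac12,\frac14,\dots$, we compute $\Omega_\delta$ and run Algorithm 2 with the parameters of $(\Omega_\delta,\delta)$, for at most the number of steps in Theorem 2b). We then test the true residual and stop if it is small enough. Since $W(A)\subset\Omega_\delta$, each trial is well defined. At the latest, the first trial with $\delta\le\delta_\star$ succeeds. That value of $\delta$ is at least $\delta_\star/2\ge1/(4\kappa)$. Summation over $\delta$ bounds the cost of all Lanczos runs by the second term in the assertion.

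*Cost of the trials.* For the trial with $\delta_\star/2\le\delta\le\delta_\star$, we have $\chi(W(A),\delta)\le2\chi(A)$, because $\nu$ is nondecreasing in $\delta$. For the earlier trials, we claim that

$$\chi(W(A),\delta)\le\max\big\{4,\ 29\sqrt{\delta_\star/\delta}\ \chi(A)\big\},\qquad\delta\ge\delta_\star. \tag{23}$$

Assume that the left-hand side is at least $4$. Since $\operatorname{dist}(0,W(A))\le\delta_\star\le\delta$, Proposition 2 provides a curve $z(t)$ for $(W(A),\delta)$. Let $h_\star$ belong to $(W(A),\delta_\star)$, and let $|\omega|=1$. Changing the sign of $\omega$ if necessary, we may assume that $h_-:=h_\star(-\omega)\le h_+:=h_\star(\omega)$.

The function $\psi(t)=\ell_\omega(z(t))$ is a real trigonometric polynomial of degree at most one with values in $[-h_-,h_+]$. Hence

$$\psi'(0)^2\le(h_+-\psi(0))(\psi(0)+h_-)\le2h_+(3\delta+h_-)\le8\,(\delta/\delta_\star)\,h_+h_- .$$

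Thus $\sqrt{\delta_\star/(8\delta)}\,z'(0)$ is admissible for $(W(A),\delta_\star)$, and (23) follows.

By (22) and (23), all trials together cost $O\big((\chi(A)+\log2\kappa)\log(1/\varepsilon)\big)$ products. By (7), $\log2\kappa=O(\chi(A))$. ∎

## 7. Special classes. Comparisons with other methods

First, we consider the damped wave problems of [10].

**Corollary 1.** *Let $0<\delta\le\alpha\le\beta$, and consider the class of matrices $A=T+iD$ with Hermitian $T,D$ and*

$$-\alpha I\le T\le\beta I,\qquad 0\le D\le\beta I,\qquad\|A^{-1}\|\le1/\delta .$$

*For this class, $\sqrt{\alpha\beta}/\delta\le\chi\le\sqrt{2\alpha\beta}/\delta$. The same bounds hold for the Hermitian subclass $D=0$.*

*Proof.* In both cases, $\Omega$ contains $[-\alpha,\beta]$, so $v=\sqrt{\alpha\beta}$ is admissible. Conversely, (5) with $\omega=1$ and $\omega=i$ gives $|v|^2\le\alpha\beta+\delta\beta$. ∎

Here (8) and (9) hold with $\omega_1=\xi_1=i$ and $\omega_2=\xi_2=1$. A step of Algorithm 1 then costs two products with $T$ and two with $D$. Neither matrix is inverted, and $D$ need not be diagonal.

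As an example, take the five-point discretization of $-\Delta-\sigma_1+i\sigma_2$ on the unit square, with an $m\times m$ grid and Dirichlet conditions. Let $\beta=8(m+1)^2$, and assume that $\delta$, the constant $\sigma_1$, and the function $\sigma_2$ lie in $[0,\beta]$. The absorption $\sigma_2$ may vanish on part of the domain. With $\alpha=\max\{\sigma_1,\delta\}$ and $\varepsilon\le1/2$, Algorithm 2 needs $O(m\sqrt\alpha\,\delta^{-1}\log(1/\varepsilon))$ steps. The standard bound for the normal equations of $A$ is $O(m^2\delta^{-1}\log(1/\varepsilon))$.

Next, we consider sectors.

**Corollary 2.** *Let $A$ be nonsingular with $W(A)\subset\{re^{i\psi}:r\ge0,\ |\psi|\le\phi\}$, where $0\le\phi<\pi/2$. Then $\chi(A)\le\sqrt{2\kappa(A)}/\cos\phi$.*

*Proof.* Put $\delta=1/\|A^{-1}\|$. For $\omega=-1$ and $\omega=-\sin\phi\pm i\cos\phi$, we have $h(\omega)=\delta$ and $h(-\omega)\le\|A\|$. By (5), both $|\operatorname{Re}v|$ and $\cos\phi\,|\operatorname{Im}v|$ are at most $\sqrt{\delta\|A\|}$. ∎

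By [5, Theorem 1.4], algorithms which use only products with $A$, including full GMRES, need on the order of $\kappa^{\pi/(2\pi-2\phi)}\log(1/\varepsilon)$ products on this class, even for normal matrices. For every fixed $0<\phi<\pi/2$, Algorithm 2 is therefore faster in the worst case, by a power of $\kappa$, than all of these methods.

*Remark 2.* Theorems 1, 2, and 4 require no algebraic structure of $A$. They apply to any preconditioned matrix $M_1^{-1}AM_2^{-1}$, for instance from an incomplete factorization, provided that systems with $M_j$ and $M_j^H$ can be solved. The relevant number is then $\chi(M_1^{-1}AM_2^{-1})$.

Finally, suppose that $0\notin W(A)$. After a rotation, $W(A)$ lies in a triangle of the kind described next. In this case there is an embedding of order $2n$ into the class (2) itself, and no constant is lost in the rate.

**Theorem 5.** *Let $\alpha,\beta,\sigma>0$, and let $A=T+iD$ with $T,D$ Hermitian. Assume that $W(A)$ lies in the triangle with vertices*

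$$-\alpha+i\sigma,\qquad\beta+i\sigma,\qquad\beta-\alpha+i(\sigma+\alpha\beta/\sigma).$$

*Set $G=(\sigma D-\sigma^2I)^{1/2}$ and*

$$\hat T=\begin{pmatrix}T&G\\G&0\end{pmatrix}.$$

*Let $x_k$ be the first block of the $k$th minimal residual iterate for $(\hat T+i\sigma I)\hat x=(b,0)$, started from $0$. Then*

$$\|x_\star-x_k\|\le\frac{2}{R^k+R^{-k}}\,\frac{\|b\|}{\sigma},$$

*where $R>1$ is defined by*

$$\frac12\Big(R+\frac1R\Big)=\frac{\sqrt{\alpha^2+\sigma^2}+\sqrt{\beta^2+\sigma^2}}{\alpha+\beta}.$$

*The iterates can be computed by three-term recurrences, with one product with $T$ and one with $D$ per step.*

*Proof.* The three sides of the triangle give $D\ge\sigma I$ and

$$\lambda T+\sigma D\le(\lambda^2+\sigma^2)I\qquad\text{for }\lambda=-\alpha\text{ and }\lambda=\beta.$$

Thus $G$ is defined, and the Schur complements $T+\alpha I-G^2/\alpha$ and $\beta I-T-G^2/\beta$ are positive semidefinite. Hence $-\alpha I\le\hat T\le\beta I$.

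The Schur complement of $\hat T+i\sigma I$ is $T+i\sigma I-G^2/(i\sigma)=A$, so the first block of the solution is $x_\star$. By [10, Theorem 4a], $k$ minimal residual steps for $\hat T+i\sigma I$ reduce the residual by at least the factor $2/(R^k+R^{-k})$. Since $\|(\hat T+i\sigma I)^{-1}\|\le1/\sigma$, the error bound follows.

All vectors in the Lanczos-based implementation [10, Algorithm 2] have the form $(u^0,Gu^1)$. In these coordinates, $\hat T$ acts by $(u^0,u^1)\mapsto(Tu^0+G^2u^1,\,u^0)$. The inner products also involve only $G^2u^1=\sigma Du^1-\sigma^2u^1$, which is computed once per step. ∎

Thus the convergence factor which Freund obtained for matrices (2) with spectrum on the base of the triangle holds for all matrices, normal or not, whose field of values lies anywhere in the triangle.
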